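# Pointwise and Global Rates of Levitin–Polyak Well-Posedness for Linear Parametric Set Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the approximate solution sets of a Levitin–Polyak (LP) well-posed parametric set optimization problem converge. The problems are linear: $n$ variables range over a polytope whose right-hand side is affine in the parameter, and the objective is the convex hull of a compact family of affine maps into $\mathbb R^m$, ordered by the lower set less relation of $\mathbb R^m_+$. Pointwise LP well-posedness, whenever it holds, has a linear rate. For finite families the global rate is Hölder of some order $1/L$, and for $n\ge4$, $m\ge2$ the worst $L$ lies between $m^{(n-2)(n-3)}$ and $(2m+2)^{(n+1)(n+3)}$. The lower bound holds even for problems that are pointwise LP well-posed at all solutions with one common linear rate. For infinite families, under the same pointwise hypothesis, global convergence can be arbitrarily slow, already for $n=4$ and $m=2$.

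*2020 Mathematics Subject Classification.* 49K40, 90C29, 90C31, 14P10.

*Key words and phrases.* Parametric set optimization, Levitin–Polyak well-posedness, upper Hausdorff convergence, Hölder exponent, Łojasiewicz inequality.

## 1. Introduction

In set optimization, decisions are compared through set order relations such as those of Kuroiwa [14]. Multiobjective problems with uncertain data are one source of such problems, since each decision is then judged by its set of possible outcomes; see Ide and Köbis [11].

Crespi et al. [3] characterized pointwise and global well-posedness in set optimization. Khoshkhabar-amiranloo [12] and Gupta and Srivastava [8] described LP well-posedness through approximate solution sets. Tahu, Dhingra, Kumar and Garg [17] introduced a pointwise and a global notion for parametric problems. They showed that continuous data with compact values give global LP well-posedness, and hence upper Hausdorff convergence of the approximate solution sets (Theorems 4.12 and 4.14 of [17]). They also considered the passage from the pointwise notion to the global one (Theorem 4.10 of [17]). Recently, Peng et al. [16] gave sufficient conditions for LP well-posedness under orders induced by improvement sets. These results are qualitative.

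For single-valued linear problems one expects linear rates. The basic result is Hoffman's error bound [9]. Deng and Yang [6] obtained weak sharp minima in multicriteria linear programming, and Hu et al. [10] treated piecewise linear problems. For polynomial data of degree $d$ in $n$ variables, explicit Łojasiewicz exponents were given by Kollár [13], D'Acunto and Kurdyka [4] and, for semi-infinite systems, Li et al. [15]. Basu and Mohammad-Nezhad [1] obtained an error bound with exponent $d^{O(n^2)}$, independent of the number of polynomials. The standard lower bound is $d^n$, given by the chain $x_{i+1}=x_i^d$; see Example 1 of [1]. It gives nothing for linear data.

In this paper we ask how far the convergence theorems of [17] can be improved for linear set-valued data. The two notions behave very differently. The pointwise rate is always linear. For objectives generated by finitely many affine maps, let $1/L(n,m)$ be the worst global Hölder order with $n$ variables and $m$ criteria. We prove
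$$m^{(n-2)(n-3)}\le L(n,m)\le(2m+2)^{(n+1)(n+3)}\qquad(n\ge4,\ m\ge2).$$
Thus $\log L(n,m)\sim n^2\log m$ when $n$ and $m$ both tend to infinity. With ten variables, an objective whose values are polygons with affinely moving vertices can have Hölder order at most $2^{-56}$. In our examples the pointwise estimates are uniform over all solutions, so the passage from pointwise to global well-posedness does not preserve rates. We know of no earlier bounds of this kind for linear set optimization.

The lower bound uses the chain above, together with the idea of reusing quantified variables, familiar from Davenport and Heintz [5]. The work lies in realizing both by affinely moving polytopes while keeping every solution uniformly sharp. The upper bound uses the deformation technique of the critical point method [2] and a variant of the argument with curves of least slope in [4]. We prove the required estimates, since quantifier elimination followed by the error bound of [1] would give only $m^{O(n^3)}$.

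Section 2 fixes the setting, and Section 3 treats the pointwise notion. Section 4 contains the examples for the global notion, including arbitrarily slow convergence for infinite families. Section 5 proves the upper bound.

## 2. Preliminaries

Let $X=\mathbb R^n$ with the Euclidean norm, $Y=\mathbb R^m$ with $m\ge2$, $K=\mathbb R^m_+$ and $e=(1,\dots,1)$. We write $\mathcal B_X[r]$ for the closed ball of radius $r$ about the origin, $ex(U,W)=\sup_{u\in U}d(u,W)$ and $s_+=\max\{s,0\}$. For $A,B\subseteq Y$,
$$B\le^l_KA\iff A\subseteq B+K,\qquad B<^l_KA\iff A\subseteq B+\operatorname{int}K.$$
Let $T$ be a nonempty subset of a Euclidean space. For $t\in T$ consider
$$(\mathrm P(t))\qquad \operatorname{Min}\ F(x,t)\quad\text{subject to}\quad x\in M(t).$$
The set $l\text{-WMin}(F,t)$ consists of those $\bar x\in M(t)$ for which $x\in M(t)$ and $F(x,t)<^l_KF(\bar x,t)$ imply $F(\bar x,t)<^l_KF(x,t)$. The approximate solution sets of [17] are
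$$S^e(\bar x,t,\varepsilon)=\{x\in M(t)+\mathcal B_X[\varepsilon]:F(x,t)\le^l_KF(\bar x,t)+\varepsilon e\},$$
$$S^e(t,\varepsilon)=\bigcup_{u\in l\text{-WMin}(F,t)}S^e(u,t,\varepsilon).$$

**Definition 2.1** ([17]). Let $\bar t\in T$. In what follows, $t_k\to\bar t$ in $T$ and $\varepsilon_k\downarrow0$ are arbitrary.

(i) $(\mathrm P(\bar t))$ is *pointwise LP well-posed* at $\bar x\in l\text{-WMin}(F,\bar t)$ if every sequence $x_k\in S^e(\bar x,t_k,\varepsilon_k)$ converges to $\bar x$.

(ii) $(\mathrm P(\bar t))$ is *globally LP well-posed* if every sequence $x_k\in S^e(t_k,\varepsilon_k)$ has a subsequence converging to a point of $l\text{-WMin}(F,\bar t)$.

**Definition 2.2.** The parametric problem is *linear* if
$$M(t)=\{x:Gx\le b(t)\},\qquad F(x,t)=\operatorname{conv}\{a(x,t):a\in\mathcal A\},$$
where $G$ is a matrix, $b$ is affine, $M(t)$ is nonempty and bounded for $t\in T$, and $\mathcal A$ is a nonempty compact set of affine maps of $(x,t)$ into $Y$. A linear problem is *finitely generated* if $\mathcal A$ is finite.

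Let $K_1=\{\lambda\in K:\langle\lambda,e\rangle=1\}$. For nonempty compact convex sets $A,B\subseteq Y$ put
$$\Delta(B,A):=\min\{s:A+se\subseteq B+K\}=\max_{\lambda\in K_1}\Big(\min_{y\in B}\langle\lambda,y\rangle-\min_{y\in A}\langle\lambda,y\rangle\Big).\tag{2.1}$$
The equality follows by separation. The relation $B\le^l_KA+\varepsilon e$ means $\Delta(B,A)\le\varepsilon$, and $B<^l_KA$ means $\Delta(B,A)<0$. The function $\Delta$ satisfies the triangle inequality and does not increase when $B$ is enlarged. Also,
$$\Delta(A,A)=0,\qquad\Delta(B,A+se)=\Delta(B,A)-s,\qquad\Delta\Big(B,\operatorname{conv}\bigcup_iA_i\Big)=\max_i\Delta(B,A_i)$$
for finite unions.

For a linear problem write $\Delta_t(y,x)=\Delta(F(y,t),F(x,t))$. This is a Lipschitz function of $(y,x,t)$ because $\mathcal A$ is compact. The triangle inequality gives
$$S^e(t,0)=l\text{-WMin}(F,t)=\{x\in M(t):\Delta_t(y,x)\ge0\ \text{for all }y\in M(t)\}.\tag{2.2}$$
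This set is nonempty: for any $\lambda\in K_1$, it contains the minimizers over $M(t)$ of $\min_{a\in\mathcal A}\langle\lambda,a(\cdot,t)\rangle$. By Hoffman's bound [9], there is a constant $C$ with
$$ex(M(t),M(t'))\le C\|t-t'\|\qquad(t,t'\in T).\tag{2.3}$$

Thus $F$ and $M$ are continuous with compact values. By Theorems 4.12 and 4.14 of [17], every linear problem is globally LP well-posed at every $\bar t$, and $ex(S^e(t,\varepsilon),S^e(\bar t,0))\to0$ as $(t,\varepsilon)\to(\bar t,0)$. We measure the speed as follows.

**Definition 2.3.** The *global exponent* at $\bar t$ is the infimum of the numbers $L\ge1$ for which there is a constant $C$ with
$$ex(S^e(t,\varepsilon),S^e(\bar t,0))\le C(\|t-\bar t\|+\varepsilon)^{1/L}\tag{2.4}$$
whenever $t\in T$, $\varepsilon\ge0$ and $\|t-\bar t\|+\varepsilon\le1$. We denote by $L(n,m)$ the supremum of the global exponents of all finitely generated linear problems with $X=\mathbb R^n$ and $Y=\mathbb R^m$.

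## 3. Pointwise LP well-posedness

We first show that pointwise convergence in a linear problem cannot be slow.

**Theorem 3.1.** *Consider a linear problem, and let $\bar x\in l\text{-WMin}(F,\bar t)$. The following are equivalent:*

(i) *$(\mathrm P(\bar t))$ is pointwise LP well-posed at $\bar x$.*

(ii) *$S^e(\bar x,\bar t,0)=\{\bar x\}$.*

(iii) *There is a constant $C$ such that $S^e(\bar x,t,\varepsilon)\subseteq\bar x+\mathcal B_X[C(\|t-\bar t\|+\varepsilon)]$ for all $t\in T$ and $\varepsilon\ge0$.*

*Proof.* Constant sequences show that (i) implies (ii), and (iii) clearly implies (i). Assume (ii) and put $M=M(\bar t)$. We claim that for some $c>0$,
$$\Delta_{\bar t}(x,\bar x)\ge c\|x-\bar x\|\qquad(x\in M).\tag{3.1}$$
We may suppose that $M\ne\{\bar x\}$. Since $M$ is a polytope, $M-\bar x$ coincides with a cone inside some ball $\mathcal B_X[r]$, $r>0$. By (ii) and compactness,
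$$\mu:=\min\{\Delta_{\bar t}(z,\bar x):z\in M,\ \|z-\bar x\|\ge r\}>0.$$
If $x\in M$ and $0<\|x-\bar x\|<r$, then $x=\bar x+\theta(z-\bar x)$ with $z\in M$, $\|z-\bar x\|=r$ and $\theta=\|x-\bar x\|/r$. The function $\varphi_\lambda=\min_{a\in\mathcal A}\langle\lambda,a(\cdot,\bar t)\rangle$ is concave, so
$$\varphi_\lambda(x)-\varphi_\lambda(\bar x)\ge\theta\big(\varphi_\lambda(z)-\varphi_\lambda(\bar x)\big).$$
Maximizing over $\lambda\in K_1$ gives $\Delta_{\bar t}(x,\bar x)\ge\theta\mu$. Hence (3.1) holds with $c=\mu/\operatorname{diam}M$.

Now let $x\in S^e(\bar x,t,\varepsilon)$ and $\sigma=\|t-\bar t\|+\varepsilon$. By (2.3), some $x'\in M$ satisfies $\|x-x'\|\le C'\sigma$. Lipschitz continuity gives $\Delta_{\bar t}(x',\bar x)\le C''\sigma$. The constants do not depend on $x,t,\varepsilon$, so (3.1) yields (iii). □

## 4. Global LP well-posedness: lower bounds

Call $\psi:[0,1]\to\mathbb R$ *admissible* if it is convex and continuously differentiable, $\psi(0)=0$, and $0<\psi(s)\le s^2$ for $s>0$. Such a function is strictly increasing. Its $k$-th iterate is written $\psi^{[k]}$. The main example is $\psi(s)=s^m$.

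The following lemma produces nonlinear comparisons from affine data.

**Lemma 4.1.** *Let $\psi$ be admissible and let $J$ be a nonempty finite set. There are $\eta\in(0,1)$, points $c_j\in Y$, affine functions $\lambda_j$ on $Y$ with gradients in $K_1$, and a compact set $\mathcal Q$ of affine maps $\mathbb R^J\times\mathbb R^J\to Y$ with the following properties. For $h\in[-\eta,\eta]^J$, $p\in[0,\eta]^J$ and $j\in J$, the set $Q(h,p)=\operatorname{conv}\{q(h,p):q\in\mathcal Q\}$ satisfies*

(i) *$\Delta(Q(h,p),\{c_j\})=h_j-\psi(p_j)$;*

(ii) *$\min\lambda_j(Q(h,p))=h_j$ if $p_j=0$.*

*Moreover, $\lambda_j(c_j)=0$ and $\lambda_j(c_k)\ge2\eta$ for $k\ne j$. If $\psi(s)=s^m$, then $\mathcal Q$ can be taken finite.*

*Proof.* Identify $J$ with $\{1,\dots,|J|\}$. Use on $Y$ the linear coordinates
$$[z,s]=\Big(z_1,\dots,z_{m-1},-\sum_iz_i\Big)+se,\qquad z\in\mathbb R^{m-1},\ s\in\mathbb R.$$
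The function $[z,s]\mapsto s$ has gradient $e/m$. Hence there is $a_0\in(0,1)$ such that $[z,s]\mapsto s-\langle a,z\rangle$ has gradient in $K_1$ whenever $\|a\|\le2a_0$. Put
$$\gamma=\frac{a_0}{6|J|},\qquad\eta=\frac{\gamma}{1+m|J|},\qquad z^j=(3j,0,\dots,0),\qquad\tau_j(z)=\gamma(6jz_1-9j^2),$$
and let $c_j=[z^j,\tau_j(z^j)]$ and $\lambda_j[z,s]=s-\tau_j(z)$. If $k\ne j$ and $|z_1-3k|\le1$, then
$$\tau_k(z)-\tau_j(z)=\gamma\big((z_1-3j)^2-(z_1-3k)^2\big)\ge3\gamma.\tag{4.1}$$
This gives the assertion about $\lambda_j(c_k)$.

For general $\psi$, let $\mathcal Q$ consist of the maps $c_j+(h_j-\ell(p_j))e$, where $j\in J$ and $\ell$ is a tangent line of $\psi$. By (4.1), the minimum of $\lambda_j$ on $Q(h,p)$ is $h_j-\psi(p_j)$. It is attained at $c_j+(h_j-\psi(p_j))e$. This proves (ii) and, by (2.1), also (i).

For $\psi(s)=s^m$, let $Q_j$ instead be the set of points
$$[z^j+w,\ \tau_j(z^j+w)+h_j-p_ju_{m-1}],\qquad w_i=u_i-p_ju_{i-1},$$
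where $u_0=1$ and $(u_1,\dots,u_{m-1})\in[0,1]^{m-1}$. This expression is affine in $u$ for fixed $(h,p)$, and affine in $(h,p)$ for fixed $u$. The vertices of the cube therefore give a finite family $\mathcal Q$ with $Q(h,p)=\operatorname{conv}\bigcup_jQ_j$.

The choice $u_i=p_j^i$ shows that $c_j+(h_j-p_j^m)e\in Q_j$. Consider the affine function
$$\tilde\lambda_j[z,s]=\lambda_j[z,s]+\sum_{i=1}^{m-1}p_j^{m-i}(z_i-z^j_i).$$
It has gradient in $K_1$ and vanishes at $c_j$. The telescoping identity $\sum_ip_j^{m-i}w_i=p_ju_{m-1}-p_j^m$ shows that $\tilde\lambda_j=h_j-p_j^m$ on $Q_j$. On $Q_k$, $k\ne j$, we have $|w_i|\le1$, so (4.1) gives
$$\tilde\lambda_j\ge3\gamma-2\eta-3m|J|\eta=\eta.$$
Thus $\min\tilde\lambda_j(Q(h,p))=h_j-p_j^m$, which proves (i). If $p_j=0$, then $\tilde\lambda_j=\lambda_j$, which proves (ii). □

We now give the main construction. Its feasible set has a distinguished face with coordinates $\xi_0,\dots,\xi_N$, and $N+1$ competing faces. The $k$-th competing face detects a violation of $\xi_{k+1}\ge\psi^{[N]}(\xi_k)$. All competing faces use the same $N$ coordinates for their intermediate values, so $\psi$ is iterated $N(N+1)$ times in dimension $N+3$.

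**Proposition 4.2.** *Let $n\ge4$, $m\ge2$, $N=n-3$, and let $\psi$ be admissible. There are a linear problem with $T=[0,\delta]$, $\delta>0$, and a fixed feasible polytope $M$, and constants $C,c>0$, such that:*

(i) *$W:=l\text{-WMin}(F,0)$ is a union of $n-2$ faces of $M$.*

(ii) *$S^e(\bar x,t,\varepsilon)\subseteq\bar x+\mathcal B_X[C\varepsilon]$ for all $\bar x\in W$, $t\in T$ and $\varepsilon\ge0$.*

(iii) *For all small $r>0$ and $t_r=\psi^{[N(N+1)]}(r)$, there is $x_r\in l\text{-WMin}(F,t_r)$ with $d(x_r,W)\ge cr$.*

*If $\psi(s)=s^m$, the problem can be taken finitely generated.*

*Proof.* Apply Lemma 4.1 to
$$J=\{(k,i):0\le k,i\le N\}\cup\{(+,i),(-,i):1\le i\le n\},$$
and put $\delta=\eta/2$.

*The feasible set.* Let $I=\{0,\dots,N,*\}$. Choose distinct unit vectors $v_k\in\mathbb R^2$, $k\in I$, and put $\kappa=\min_{k\ne l}(1-\langle v_k,v_l\rangle)>0$. Write $x=(\xi,\rho)$ with $\xi=(\xi_0,\dots,\xi_N)$ and $\rho\in\mathbb R^2$. Define
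$$M=\{x:0\le\xi_i\le\xi_0\le\delta\ \text{for all }i,\quad\rho\in\xi_0\operatorname{conv}\{v_k:k\in I\}\},$$
$$\pi_k(x)=\xi_0-\langle v_k,\rho\rangle,\qquad x^k=(\xi,\xi_0v_k).$$
Then $M$ is a polytope and $\pi_k(x^k)=0$.

For $x\in M$ write $\rho=\xi_0\sum_l\theta_lv_l$ with convex weights $\theta_l$. Then $\pi_k(x)\ge\kappa\xi_0(1-\theta_k)$ and $\|x-x^k\|\le2\xi_0(1-\theta_k)$. Hence
$$\|x-x^k\|\le2\pi_k(x)/\kappa\qquad(k\in I).\tag{4.2}$$
Fix an index with the largest weight and call it the *leading index* of $x$. Every other index $l$ has $\theta_l\le1/2$, and so $\pi_l(x)\ge\kappa\xi_0/2$.

*The objective.* Use the convention $\xi_{N+1}=t$. Define $\alpha(x,t)\in\mathbb R^J$ by
$$\alpha_{(k,0)}=\xi_k,\qquad\alpha_{(k,i)}=0\ \ (0<i<N),\qquad\alpha_{(k,N)}=-\xi_{k+1},\qquad\alpha_{(\pm,i)}=2\xi_0,$$
and let $A(x,t)=\operatorname{conv}\{c_j+\alpha_j(x,t)e:j\in J\}$. For $0\le k\le N$ let $B_k(x)=Q(h,p)$, with entries as follows.

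| $j$ | $h_j$ | $p_j$ |
|---|---|---|
| $(k,0)$ | $\xi_1$ | $0$ |
| $(k,i)$, $0<i<N$ | $\xi_{i+1}$ | $\xi_i$ |
| $(k,N)$ | $0$ | $\xi_N$ |
| $(l,i)$, $0\le l\le N$, $l\ne k$ | $-2\xi_0$ | $0$ |
| $(\pm,i)$ | $\pm(x^k)_i$ | $0$ |

Here $(x^k)_i$ is the $i$-th of the $n$ coordinates of $x^k$. All entries are linear in $\xi$, and on $M$ they have absolute value at most $2\xi_0\le\eta$. Also $|\alpha_j|\le\eta$ on $M\times T$, so there
$$\min\lambda_j(A(x,t))=\alpha_j(x,t).\tag{4.3}$$

Put $Q^0=Q(0,0)$. By compactness of $\mathcal Q$ and Lemma 4.1(i), there is $C_1\ge1$ such that on $M\times T$,
$$\Delta(B_k(x),Q^0)\le C_1\xi_0,\qquad\Delta(Q^0,B_k(x))\le C_1\xi_0,\qquad\Delta(Q^0,A(x,t))\le\max\{\xi_0,t\}.\tag{4.4}$$
Let $\Lambda=6C_1/\kappa$ and define
$$F_*(x,t)=A(x,t)+\Lambda\pi_*(x)e,\qquad F_k(x,t)=B_k(x)+\Lambda\pi_k(x)e\quad(0\le k\le N),$$
$$F(x,t)=\operatorname{conv}\bigcup_{k\in I}F_k(x,t).$$
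This is a linear problem, and it is finitely generated if $\mathcal Q$ is finite.

*Two comparisons.* Let $x=(\xi,\rho)$ and $y=(\zeta,\rho')$ belong to $M$, and let $0\le k\le N$. Suppose that $t\le\xi_0$ and that $l$ is not the leading index of $x$. Then $\Lambda\pi_l(x)\ge3C_1\xi_0$, and (4.4) gives
$$\Delta(Q^0,F_l(x,t))\le-2C_1\xi_0,\qquad\Delta(B_k(y),F_l(x,t))\le-C_1\xi_0\quad\text{if }\zeta_0=\xi_0.\tag{4.5}$$

Next, for any $t\in T$, Lemma 4.1(i) gives
$$\Delta(B_k(y),A(x,t))=\max_{j\in J}\big(h_j-\psi(p_j)-\alpha_j(x,t)\big),$$
where $h,p$ are the entries of $B_k(y)$. The terms with $j=(k,0),\dots,(k,N)$ are all negative exactly when
$$\zeta_1<\xi_k,\qquad\zeta_{i+1}<\psi(\zeta_i)\ \ (0<i<N),\qquad\xi_{k+1}<\psi(\zeta_N).\tag{4.6}$$
If $\zeta_0=\xi_0\ge t$, all remaining terms are at most $-\xi_0$.

Let $W'=\{x\in M:\pi_k(x)=0\text{ for some }k\ne*\}$. This is a union of $N+1=n-2$ faces.

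*Step 1. For $\bar x\in W'$, $x\in M$ and $t\in T$,*
$$\Delta_t(x,\bar x)\ge\|x-\bar x\|_\infty.\tag{4.7}$$
Let $j=(\pm,i)$. For $l\ne*$, Lemma 4.1(ii) and (4.2) give
$$\min\lambda_j(F_l(x,t))=\pm(x^l)_i+\Lambda\pi_l(x)\ge\pm x_i.$$
By (4.3), $\min\lambda_j(F_*(x,t))\ge2\xi_0\ge\pm x_i$. Hence $\min\lambda_j(F(x,t))\ge\pm x_i$. On the other hand, $\bar x=\bar x^k$ for some $k\ne*$, so $\min\lambda_j(F(\bar x,t))\le\pm\bar x_i$. Now (2.1) gives (4.7). In particular, $W'\subseteq W$ by (2.2).

*Step 2. $W\subseteq W'$.* Let $t=0$ and $x\in M\setminus W'$, so that $\xi_0>0$.

Suppose first that the leading index of $x$ is $k\ne*$, and put $y=x^k$. Then $B_k(y)=B_k(x)$, so $\Delta(B_k(y),F_k(x,0))=-\Lambda\pi_k(x)<0$.

Suppose instead that the leading index is $*$. Since $\xi_0>0=\xi_{N+1}$, there is $k\in\{0,\dots,N\}$ with $\xi_k>0=\xi_{k+1}$. Put
$$\zeta_0=\xi_0,\qquad\zeta_1=\xi_k/2,\qquad\zeta_{i+1}=\psi(\zeta_i)/2\ \ (0<i<N),\qquad y=(\zeta,\zeta_0v_k).$$
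Then $y\in M$ and (4.6) holds. Therefore $\Delta(B_k(y),F_*(x,0))<0$.

In both cases (4.5) handles the other pieces of $F(x,0)$, and $B_k(y)\subseteq F(y,0)$. Thus $\Delta_0(y,x)<0$, so $x\notin W$. This proves (i).

If $\bar x\in W$ and $x\in S^e(\bar x,t,\varepsilon)$, apply (4.7) to a point of $M$ within distance $\varepsilon$ of $x$. Lipschitz continuity of $\Delta_t$ then gives (ii).

*Step 3. The perturbed solutions.* Let $0<r\le\min\{\delta,1/C_1\}$ and put
$$\xi_k=\psi^{[kN]}(r)\quad(0\le k\le N),\qquad x_r=(\xi,rv_*),\qquad A_r=A(x_r,t_r).$$
Then $x_r\in M$ and $A_r\subseteq F(x_r,t_r)$. We show that
$$\Delta(F(y,t),F(x_r,t_r))\ge0\quad\text{for }y=(\zeta,\rho')\in M,\ \ 0\le t\le\max\{\zeta_0,t_r\}.\tag{4.8}$$
If this fails, then $\Delta(F(y,t),A_r)<0$. There are three cases.

(a) Let $\zeta_0<t$, so that $t\le t_r$. By (4.4), $\Delta(Q^0,F(y,t))\le C_1t_r$. Using the index $(0,N)$ and the triangle inequality, we obtain
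$$\xi_1\le\Delta(Q^0,A_r)<C_1t_r\le C_1\xi_1^2.$$
This contradicts $\xi_1\le1/C_1$.

(b) Let $t\le\zeta_0$, and let the leading index of $y$ be $k\ne*$. By (4.5) and $\pi_k(y)\ge0$, we have $\Delta(B_k(y),F(y,t))\le0$. Hence $\Delta(B_k(y),A_r)<0$, and (4.6) holds with $\xi_{N+1}=t_r$. Since $\psi$ is increasing, $\xi_{k+1}<\psi^{[N]}(\xi_k)$. This contradicts the definitions of $\xi$ and $t_r$.

(c) Let $t\le\zeta_0$, and let the leading index of $y$ be $*$. Since $\min\lambda_j(Q^0)=0$, the first inequality in (4.5) gives
$$\min\lambda_j(F_l(y,t))\ge2C_1\zeta_0\ge\alpha_j(y,t)\qquad(l\ne*,\ j\in J).$$
With (4.3) and (2.1), this yields $\alpha_j(y,t)<\alpha_j(x_r,t_r)$ for every $j$. The indices $(1,0)$ and $(0,N)$ give both $\zeta_1<\xi_1$ and $\zeta_1>\xi_1$, a contradiction.

This proves (4.8). Taking $t=t_r$ shows that $x_r\in l\text{-WMin}(F,t_r)$. Finally, $\pi_k(x_r)\ge\kappa r$ for $k\ne*$, and $\pi_k$ is $\sqrt2$-Lipschitz. Hence (iii) holds with $c=\kappa/2$. □

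Taking $\psi(s)=s^m$ gives $t_r=r^{m^{N(N+1)}}$, and we obtain our main lower bound.

**Theorem 4.3.** *For all $n\ge4$ and $m\ge2$, there are a finitely generated linear problem with $T=[0,\delta]$, $\delta>0$, and a fixed feasible polytope, and constants $C,c>0$, such that:*

(i) *$(\mathrm P(0))$ is pointwise LP well-posed at every $\bar x\in l\text{-WMin}(F,0)$, and $\operatorname{diam}S^e(\bar x,t,\varepsilon)\le C\varepsilon$ for all such $\bar x$, all $t\in T$ and all $\varepsilon\ge0$.*

(ii) *For all small $t>0$,*
$$ex(S^e(t,0),S^e(0,0))\ge c\,t^{1/L},\qquad L=m^{(n-2)(n-3)}.$$

For $m=2$ the values in this example are polygons with $O(n^3)$ vertices. The next theorem shows that with infinitely many generating maps, no rate holds in general.

**Theorem 4.4.** *Let $n\ge4$ and $m\ge2$, and let $\omega:(0,1]\to(0,\infty)$ satisfy $\omega(t)\to0$ as $t\downarrow0$. There is a linear problem with $T=[0,\delta]$, $\delta>0$, and a fixed feasible polytope that has property* (i) *of Theorem 4.3 and satisfies*
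$$ex(S^e(t,0),S^e(0,0))\ge\omega(t)\quad\text{for all small }t>0.$$

*Proof.* For $s\in(0,1]$ put
$$\chi(s)=\inf\big(\{1\}\cup\{t:\omega(t)>s^2\}\big),\qquad\psi(s)=\int_0^s(s-u)\chi(u)\,du,$$
and let $\psi(0)=0$. The function $\chi$ is positive, nondecreasing and at most $1$. Hence $\psi$ is admissible and $\psi(s)<\chi(s)$.

Apply Proposition 4.2. Since $t_r\le\psi(r)<\chi(r)$, we have $\omega(t_r)\le r^2\le cr$ for small $r$. The numbers $t_r$ fill an interval with left endpoint $0$, so the assertion follows. □

Large exponents also occur when there is no parameter.

**Corollary 4.5.** *For $n\ge6$ and $m\ge2$, some finitely generated linear problem with $T$ a single point has global exponent at least $m^{(n-4)(n-5)}$.*

*Proof.* Take the problem of Proposition 4.2 with $n-2$ variables and $\psi(s)=s^m$. On the polytope $\{(x,\tau,\sigma):x\in M,\ 0\le\tau\le\xi_0,\ 0\le\sigma\le1\}$ consider
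$$F'(x,\tau,\sigma)=\operatorname{conv}\big((F(x,\tau)+\sigma e)\cup(F(x,\tau)+(1-\sigma+\tau)e)\big).$$
Then $F'(x,\tau,\sigma)+K=F(x,\tau)+\mu e+K$, where $\mu=\min\{\sigma,1-\sigma+\tau\}\ge0$. By (4.8), the point $(x_r,t_r,0)$ is $l$-weak minimal. Hence $(x_r,t_r,1)$ is an approximate solution with tolerance $\varepsilon=t_r$.

Every $l$-weak minimal point $(x,\tau,\sigma)$ has $\mu=0$, since otherwise $(x,\tau,0)$ strictly dominates it. So either $\sigma=0$ or $(\tau,\sigma)=(0,1)$. In the second case $x\in W$, by Step 2. The distance from $(x_r,t_r,1)$ to the solution set is therefore at least $\min\{1,cr\}$, while $t_r=r^{m^{(n-4)(n-5)}}$. □

**Remark 4.6.** The union defining $S^e(t,\varepsilon)$ runs over the solutions at $t$, whereas pointwise well-posedness concerns the solutions at $\bar t$. Theorems 4.3 and 4.4 exploit this difference. The proof of Theorem 4.10 of [17] identifies the two unions, and that theorem needs an additional assumption such as continuity of the data.

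For example, let $T=M(t)=[0,1]$, $F(x,0)=\{(x^2,x^2)\}$ and $F(x,t)=\{(x^2,-x^2)\}$ for $t>0$. Then $(\mathrm P(0))$ is pointwise LP well-posed at its only solution $0$. It is not globally LP well-posed, because $l\text{-WMin}(F,t)=[0,1]$ for $t>0$.

## 5. Global LP well-posedness: an upper bound

We now show that the growth of the exponent in Theorem 4.3 is essentially the worst possible. We use three standard facts of semialgebraic geometry; see [2, 7].

- A real polynomial has finitely many critical values.
- A semialgebraic set-valued map has a semialgebraic selection on its domain.
- For a semialgebraic family of maps from subsets of $\mathbb R$ to $\mathbb R^n$, each domain splits into a uniformly bounded number of points and open intervals, such that all coordinates are $C^1$ and monotone on each interval.

Say that $E\subseteq\mathbb R^p$ has *type* $(D,\nu)$ if its boundary lies in the union of the zero sets of $\nu$ nonzero polynomials of degree at most $D$. It has *type* $D$ if this holds for some $\nu$. Closures and finite unions of sets of type $D$ have type $D$.

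**Lemma 5.1.** *Let $E_k$, $k\in\mathbb N$, have type $(D,\nu)$. After passing to a subsequence, there are nonzero polynomials $q_1,\dots,q_\nu$ of degree at most $D$ with the following property. If $R$ is compact and connected and no $q_i$ has a zero on $R$, then for each large $k$ either $R\subseteq E_k$ or $R\cap E_k=\emptyset$. In particular, if the indicator functions of $E_k$ converge pointwise to that of $E$, then $E$ has type $(D,\nu)$.*

*Proof.* Normalize the coefficient vectors of the polynomials belonging to $E_k$, and pass to a subsequence along which they converge, to $q_1,\dots,q_\nu$. For large $k$ the connected set $R$ misses the boundary of $E_k$, which gives the first assertion. For the second, take $R$ to be a small closed ball about a point where no $q_i$ vanishes. □

**Lemma 5.2.** *Let $M\subseteq\mathbb R^n$ be a nonempty polytope, and let $f_1,\dots,f_r$ be polynomials in $(w,y)\in\mathbb R^p\times\mathbb R^n$ of degree at most $d$, where $d\ge1$. Then*
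$$E=\{w:\text{there is }y\in M\text{ with }f_i(w,y)\le0\text{ for all }i\}$$
*has type $((2d+2)^{n+1},\nu)$, where $\nu$ depends only on $r$ and $M$.*

*Proof.* Add the affine inequalities defining $M$ to the list. Then $\sum_i(f_i)_+^2\to\infty$ as $\|y\|\to\infty$, uniformly in $w$. The function
$$V_k(w)=\min_{y\in\mathbb R^n}\Big(\sum_if_i(w,y)_+^2+k^{-2}\sum_jy_j^{2d+2}\Big)$$
is continuous. For an index set $I$ put $\Phi_{k,I}=\sum_{i\in I}f_i^2+k^{-2}\sum_jy_j^{2d+2}$. If $y$ attains the minimum and $I=\{i:f_i(w,y)>0\}$, then $\nabla_y\Phi_{k,I}(w,y)=0$ and $\Phi_{k,I}(w,y)=V_k(w)$.

The equations $\nabla_y\Phi_{k,I}=0$ express each $y_j^{2d+1}$ as a polynomial in $(w,y)$ of total degree at most $2d-1$. On their solution set, repeated substitution gives
$$\Phi_{k,I}\,y^a=\sum_bR_{ab}(w)y^b,\qquad a,b\in\{0,\dots,2d\}^n,$$
with polynomials $R_{ab}$ of degree at most $2d+2+|a|-|b|$. The vector $(y^b)_b$ is nonzero. Hence, for the index set above, $V_k(w)$ is a root of
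$$\chi_{k,I}(w,\beta)=\det(\beta\,\mathrm{Id}-R(w)).$$
This polynomial is monic in $\beta$. Its degree in $w$ is at most $(2d+2)(2d+1)^n$, because the terms $|a|-|b|$ cancel along each permutation.

Choose $\beta_k\in(1/k,2/k)$ with $\chi_{k,I}(0,\beta_k)\ne0$ for every $I$. The boundary of $E_k=\{V_k\le\beta_k\}$ lies in the zero sets of the nonzero polynomials $\chi_{k,I}(\cdot,\beta_k)$. If $w\in E$, then $V_k(w)=O(k^{-2})$. If $w\notin E$, then $V_k(w)$ is bounded away from zero. So the indicator functions of $E_k$ converge to that of $E$, and Lemma 5.1 applies. □

The next lemma is the form of the Łojasiewicz inequality that we need.

**Lemma 5.3.** *Let $M\subseteq\mathbb R^n$ be a polytope with nonempty interior, and let $g:M\to[0,\infty)$ be continuous with $Z=g^{-1}(0)\ne\emptyset$. Suppose that the graph of $g$ lies in the union of the zero sets of finitely many nonzero polynomials of degree at most $D$, where $D\ge1$. Then, for some constant $C$,*
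$$d(x,Z)\le Cg(x)^{1/L}\quad(x\in M),\qquad L=(8D+2)^{n+1}.$$

*Proof.* Let $f_1,\dots,f_r$ be these polynomials in $(x,s)$, together with the affine functions defining the facets of $M$. Their zero sets contain the boundary of the open set
$$E=\{(x,s):x\in\operatorname{int}M,\ s>g(x)\}.$$
Intersect $E$ with the finitely many sets on which every $f_i$ has a prescribed nonzero sign. The closures of these intersections cover the graph of $g$. Since $M$ is bounded, it suffices to prove $d(x,Z)\le Cs^{1/L}$ on each intersection for small $s$. After changing signs, such an intersection is $\Omega=E\cap O$, where $O=\{f_i<0\text{ for all }i\}$. It is open and relatively closed in $O$.

Put $\Phi_k=\sum_i(f_i+1/k)_+^2$. Choose $\beta_k\in(0,k^{-2})$ that is not a critical value of any polynomial $\sum_{i\in I}(f_i+1/k)^2$. Then $\nabla\Phi_k\ne0$ on $\{\Phi_k=\beta_k\}$. Since $\{\Phi_k\le\beta_k\}\subseteq O$, the set $\Omega_k=\Omega\cap\{\Phi_k\le\beta_k\}$ is closed. Each point of $\Omega$ belongs to $\Omega_k$ for all large $k$. Define
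$$U_k=\{(s,w):w\ge0,\ \text{and some }x\in M\text{ has }\Phi_k(x,s)=\beta_k,\ w\|\nabla_x\Phi_k\|\le|\partial_s\Phi_k|\}.$$
Split according to the weak signs of the $f_i+1/k$, and square the last inequality. The resulting polynomials have degree at most $4D$. By Lemma 5.2, $U_k$ has type $(L,\nu)$ with $\nu$ independent of $k$. Take the subsequence and the polynomials $q_i$ of Lemma 5.1.

*Step 1. There are $C_0,c,s_0>0$, with $C_0s_0^{1/L}\le c$, such that no $q_i$ has a zero on any of the compact connected sets*
$$R_a=\{(s,w):a\le s\le s_0,\ C_0s^{1/L-1}\le w\le c/s\},\qquad0<a<s_0.$$
Put $u=sw$. Then $q_i(s,u/s)$ is a nonzero linear combination of monomials $s^ju^l$ with $j\in\mathbb Z$ and $0\le l\le L$. Let $(j_0,l_0)$ be the lexicographically smallest pair that occurs. If $s\le1$ and $C_0s^{1/L}\le u\le c\le1$, the ratio of any other monomial to $s^{j_0}u^{l_0}$ is at most
$$\max\{u,su^{-L}\}\le\max\{c,C_0^{-L}\}.$$
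For small $c$ and large $C_0$, one term therefore dominates the sum of the others. Now choose $s_0\le1$ small enough.

*Step 2. For each $a\in(0,s_0)$, we have $R_a\cap U_k=\emptyset$ for all large $k$.* Suppose that $R_a\subseteq U_k$. For $s\in[a,s_0]$ select $x(s)\in M$ such that, at $(x(s),s)$,
$$\Phi_k=\beta_k,\qquad c\|\nabla_x\Phi_k\|\le s|\partial_s\Phi_k|.$$
Treating $1/k$ and $\beta_k$ as real parameters, we can take all these selections from one semialgebraic family. Their coordinates are bounded and have a uniformly bounded number of monotone pieces. Hence $\int_a^{s_0}\|x'(s)\|\,ds\le C_2$, with $C_2$ independent of $k$ and $a$.

Differentiating $\Phi_k(x(s),s)=\beta_k$ gives $|\partial_s\Phi_k|\le\|\nabla_x\Phi_k\|\,\|x'(s)\|$ for all but finitely many $s$. Since $\nabla\Phi_k\ne0$, it follows that $\nabla_x\Phi_k\ne0$ and $\|x'(s)\|\ge c/s$. Thus $c\log(s_0/a)\le C_2$.

For small $a$ this is impossible, so Lemma 5.1 gives the assertion. It follows for larger $a$ by inclusion.

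*Step 3. Descent.* Let $(x,2a)\in\Omega$ with $2a\le s_0$. Choose $k$ with $(x,2a)\in\Omega_k$ and $R_a\cap U_k=\emptyset$, and put $w=C_0a^{1/L-1}$. Then
$$|\partial_s\Phi_k|<w\|\nabla_x\Phi_k\|\quad\text{on }\{\Phi_k=\beta_k\}\cap(M\times[a,2a]).\tag{5.1}$$
Minimize $s$ over the nonempty compact set
$$\{(x',s)\in\Omega_k:a\le s\le2a,\ \|x'-x\|\le w(2a-s)\}.$$
Suppose the minimum exceeds $a$. If $\Phi_k<\beta_k$ at a minimizer, we can decrease $s$ alone. Otherwise we can move in the direction $(-w\nabla_x\Phi_k/\|\nabla_x\Phi_k\|,-1)$, which decreases $\Phi_k$ by (5.1). Since $\Omega$ is open, a small move of either kind stays in the set, a contradiction.

So there is $(x',a)\in\Omega$ with $\|x'-x\|\le C_0a^{1/L}$. Repeating this step produces a Cauchy sequence in $M$ along which $g\to0$. Therefore
$$d(x,Z)\le\frac{C_0a^{1/L}}{1-2^{-1/L}}.\qquad\square$$

**Theorem 5.4.** *Every finitely generated linear problem with $n\ge1$ variables and $m\ge2$ criteria satisfies* (2.4) *at every $\bar t\in T$, with $L=(2m+2)^{(n+1)(n+3)}$.*

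*Proof.* Put $M=M(\bar t)$ and
$$g(x)=-\min_{y\in M}\Delta_{\bar t}(y,x)\qquad(x\in M).$$
This function is continuous and nonnegative. By (2.2), its zero set is $Z=S^e(\bar t,0)$. We first prove that
$$d(x,Z)\le Cg(x)^{1/L}\qquad(x\in M).\tag{5.2}$$
This is trivial if $M$ is a point. Otherwise we pass to the affine hull of $M$, which can only decrease $n$, and assume that $M$ has nonempty interior.

Let $\Gamma=\{(x,s,y)\in M\times\mathbb R\times M:\Delta_{\bar t}(y,x)+s\le0\}$. By continuity, $\Gamma$ is the closure of its interior. Its defining inequality says that each vector $(a(x,\bar t)-se,1)$, $a\in\mathcal A$, lies in the convex cone generated by
$$(a'(y,\bar t),1)\quad(a'\in\mathcal A),\qquad(e_i,0)\quad(1\le i\le m),$$
where $e_i$ are the unit vectors of $Y$. These generators span $\mathbb R^{m+1}$. By Carathéodory's theorem and Cramer's rule, the condition is determined by the signs of finitely many determinants of order $m+1$. Each has degree at most $m$ in $(x,s,y)$, because its last row is constant.

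Discard the determinants that vanish identically, and add the facet functions of $M$ in $x$ and in $y$. Call the resulting polynomials $f_i$. Each set $O=\{\pm f_i<0\text{ for all }i\}$, for a fixed choice of signs, is contained in $\Gamma$ or disjoint from it. Hence $\Gamma$ is the closure of a finite union of such sets.

Each $O\subseteq\Gamma$ is the increasing union of the sets $\{\pm f_i+1/k\le0\text{ for all }i\}$. By Lemmas 5.2 and 5.1, its projection to the $(x,s)$-space has type $D=(2m+2)^{n+1}$. The closure of the union of these projections is $\{(x,s):x\in M,\ s\le g(x)\}$. So this set has type $D$, and its boundary contains the graph of $g$. Since $g$ is bounded and
$$(8D+2)^{n+1}\le(10D)^{n+1}\le(2m+2)^{(n+1)(n+3)},$$
Lemma 5.3 gives (5.2).

Now let $x\in S^e(t,\varepsilon)$ and $\sigma=\|t-\bar t\|+\varepsilon\le1$. Choose $u\in l\text{-WMin}(F,t)$ with $\Delta_t(x,u)\le\varepsilon$. For every $y\in M(t)$,
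$$\Delta_t(y,x)\ge\Delta_t(y,u)-\Delta_t(x,u)\ge-\varepsilon.$$
By (2.3) and Lipschitz continuity, there is $x'\in M$ with $\|x-x'\|\le C'\sigma$ and $g(x')\le C'\sigma$, where $C'$ does not depend on $x,t,\varepsilon$. Applying (5.2) to $x'$ proves (2.4). □

Theorems 4.3 and 5.4 together give the following.

**Corollary 5.5.** *For $n\ge4$ and $m\ge2$,*
$$m^{(n-2)(n-3)}\le L(n,m)\le(2m+2)^{(n+1)(n+3)}.$$
*In particular, $\log L(n,m)/(n^2\log m)\to1$ as $\min\{n,m\}\to\infty$.*

**Remark 5.6.** If $\mathcal A$ consists of one map, the function $g$ above is piecewise affine. Hoffman's bound on each of its pieces then gives (5.2), and hence (2.4), with $L=1$. The large exponents therefore come from the set-valued objective.

## 6. Conclusions

For linear parametric set optimization problems, the pointwise convergence results of [17] always improve to a linear rate. The global results improve to a Hölder rate for finitely generated problems, with worst exponent $m^{\Theta(n^2)}$. They admit no general rate for infinite compact families once $n\ge4$. The lower bounds persist under uniform linear pointwise well-posedness. We have determined the leading constant in $\log L(n,m)$ when both dimensions grow, but not for fixed $m$.
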